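# Limits of Benders cuts for the European day-ahead electricity market clearing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far stronger cuts can improve the Benders decomposition algorithms that clear European day-ahead electricity markets. We allow every valid linear inequality in the block bid variables, possibly combined with a lower bound on the market surplus, and we charge nothing for branching on these variables. With an even number $n$ of block bids, two periods and four hourly bids, $2^n/n^2$ such cuts can be necessary when paradoxically accepted bids are forbidden. If the number of periods may grow with $n$, the worst case is $\Theta(2^n/n^{3/2})$. In a single zone with unique prices and no linked or exclusive bids, we attain this order with cuts that are separable in polynomial time. The price-based cuts of Ceyhan, Köksalan and Lokman need $\Theta(2^n/\sqrt n)$ there, so their worst case can be improved by a factor of order $n$ and by no more. Under a budget on uplift payments, the worst case rises to $\Theta(2^n/\sqrt n)$ in a single zone. It rises to $\Theta(2^n)$ in flow-based markets with $O(n)$ zones and periods, where no-good cuts are optimal up to a factor of four.

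*Keywords:* OR in energy, Day-ahead electricity market clearing problem, Benders decomposition, Lower bounds

## 1. Introduction

In this study, we determine how many cuts a Benders decomposition (BD) algorithm needs, in the worst case, to clear a European day-ahead electricity market (DAM). The market operator maximizes the total surplus and announces market clearing prices (MCPs). Block bids are indivisible, and none of them may be accepted at a loss. A BD algorithm drops this pricing rule from its master problem and restores it through cuts.

The cuts have been strengthened several times. Martin et al. (2014) use no-good cuts, each of which removes one selection of block bids. Madani & Van Vyve (2015) derive classical Benders cuts and stronger, locally valid cuts. Madani & Van Vyve (2018) give a condition under which the latter are globally valid. Ceyhan et al. (2022) introduce *price-based* cuts, which exploit the direction in which a block bid moves the MCPs, and report large computational gains. We know of no published result that limits further progress along this line.

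Lower bounds on the number of inequalities are known for other sets of binary vectors. Jeroslow (1975) shows that parity requires $2^{n-1}$ inequalities. Hammer et al. (1981) and Zuev & Trishin (1983) construct monotone sets that require $\Gamma_n/n$, where

$$\Gamma_n=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).$$

Kaibel & Weltge (2015) develop the underlying midpoint argument into the method of hiding sets. We borrow that argument, but these results do not answer our question. A BD algorithm only has to remove the selections whose surplus exceeds the optimal value. Moreover, the same bids generate both the objective function and the feasible set, so the two cannot be chosen separately.

We construct markets in which exponentially many selections maximize the surplus, all of them violate the pricing rule, and no valid cut removes two of them. We then prove matching upper bounds. Table 1 collects the results. The word *cut* always has the meaning of Definition 2, which covers all the families above.

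**Table 1:** Worst-case number of cuts for $n\ge4$ block bids and an unrestricted number of periods

| Pricing rule and market | Cuts allowed | Lower bound | Upper bound |
|---|---|---|---|
| No paradoxical acceptance; one zone, unique MCPs, no linked or exclusive bids | Price-based | $\Gamma_n$ | $2\Gamma_n$ |
| No paradoxical acceptance, or no paradoxical rejection | All valid cuts | $\Gamma_n/n$ | $8\cdot2^n/n^{3/2}$ |
| Uplift budget; one zone | All valid cuts | $\Gamma_n/4$ | $\Gamma_n$ |
| Uplift budget; flow-based network | All valid cuts | $2^n/4$ | $2^n$ |

Section 2 states the problem, and Section 3 defines the algorithms we consider. We prove the main lower bounds in Section 4 and match them in Section 5. Section 6 treats uplift budgets, and Section 7 concludes.

## 2. Surplus maximization problem under pricing constraints

### 2.1. Problem formulation

We follow the notation of Ceyhan et al. (2022). Unless stated otherwise, the market has one zone and contains only stepwise hourly bids and ordinary block bids.

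- $T,H,B$: sets of periods, hourly bids and block bids, with $n=|B|$
- $p_h,p_b$ and $q_{h,t},q_{b,t}$: bid prices and quantities, where supply quantities are negative and demand quantities are positive
- $x_h\in[0,1]$ and $y_b\in\{0,1\}$: acceptance variables

The master problem is

$$
\begin{aligned}
\textbf{(MP)}:\quad \text{Max}\quad & S_L(x,y)=\sum_{t\in T}\Big\{\sum_{h\in H}p_hq_{h,t}x_h+\sum_{b\in B}p_bq_{b,t}y_b\Big\}\\
\text{s.to.}\quad & \sum_{h\in H}q_{h,t}x_h=Q_t(y)\qquad\forall t\in T,
\end{aligned}
$$

where $Q_t(y)=-\sum_bq_{b,t}y_b$ is the net block supply.

We call $y$ a *selection*, identify it with the set of accepted block bids, and write $|y|$ for its size. It is *balanced* if it extends to a solution of **(MP)**. Its surplus is then

$$W(y)=\sum_{t\in T}V_t(Q_t(y))+\sum_{b\in B}\sum_{t\in T}p_bq_{b,t}y_b .$$

Here $V_t(Q)$ is the largest surplus of the hourly bids of period $t$ when they absorb $Q$ units. The function $V_t$ is concave and piecewise linear, and the MCPs $\pi_t$ are its supergradients at $Q_t(y)$. A partially accepted hourly bid fixes the MCP at its own price. An instance has *unique MCPs* if every balanced selection has exactly one MCP vector.

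The surplus of block bid $b$ is $\sum_t(p_b-\pi_t)q_{b,t}$. For a supply bid, this is its revenue minus its *total cost* $p_b\sum_t|q_{b,t}|$. An accepted bid with negative surplus is a paradoxically accepted bid (PAB). A rejected bid with positive surplus is a paradoxically rejected bid (PRB).

A balanced selection is *feasible* if one of its MCP vectors satisfies the pricing rule. We consider three rules:

- **(SMILP-NoPAB)**: there is no PAB, as in the EU markets.
- **(SMILP-NoPRB)**: there is no PRB, as in the Turkish market studied by Ceyhan et al. (2022).
- **(SMILP-GU)**: the total loss of the PABs is at most $\overline{TU}_{pab}$, and the total missed surplus of the PRBs is at most $\overline{TU}_{prb}$.

Let $F$ be the set of feasible selections. We assume $F\neq\emptyset$ and write $W^*=\max_{y\in F}W(y)$.

### 2.2. Designing the hourly bids

Most of our constructions use a period in which certain volumes raise the surplus and lower the price.

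**Definition 1.** ***Quadratic period.*** *Let $c$ be an integer (the centre), let $w\ge2$ (the weight), and let $\chi$ be the indicator function of a set of integers (the marked values). A period is quadratic on a range of integer volumes if, for each $Q$ in the range and $L=Q-c$, the MCP is unique and*

$$V(Q)=\text{const}-wL^2+\chi(L),\qquad \pi(Q)=-2wL-\chi(L).\tag{1}$$

**Lemma 1.** *For integers $Q^-\le0\le Q^+$, any quadratic period on $\{Q^-,\dots,Q^+\}$ can be realized with $Q^+-Q^-+2$ stepwise hourly bids.*

*Proof.* Let $\Delta(Q)=V(Q+1)-V(Q)$. By (1),

$$\pi(Q)-\Delta(Q)=w-\chi(L+1)>0,$$
$$\Delta(Q)-\pi(Q+1)=w+2\chi(L+1)-\chi(L)>0 .$$

Hence $\Delta(Q)=\theta_Q\pi(Q)+(1-\theta_Q)\pi(Q+1)$ for some $\theta_Q\in(0,1)$.

For $Q=Q^-,\dots,Q^+$, create a demand bid at price $\pi(Q)$. Choose the quantities so that the cumulative demand up to and including this bid is $Q+\theta_Q+1-Q^-$. Add a supply bid of $1-Q^-$ units, priced below all the demand bids.

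At net block supply $Q$, the demand bids receive $Q+1-Q^-$ units. The bid with price $\pi(Q)$ is partially accepted, so it fixes the MCP. One more unit is split in the proportions $\theta_Q$ and $1-\theta_Q$ between this bid and the next, and therefore adds $\Delta(Q)$ to the surplus. ∎

We always take a range that contains the volumes of all selections. Negative prices are only a convenience: adding one constant to all bid prices changes neither $W$ nor the surplus of any bid.

## 3. Benders decomposition and the cut number

**Definition 2.** ***Cut.*** *A cut is an inequality*

$$\lambda S_L(x,y)+\alpha^Ty\ge\beta,\qquad\lambda\ge0,\tag{2}$$

*with arbitrary real $\alpha$ and $\beta$. It removes a balanced selection $y$ if $\lambda W(y)+\alpha^Ty<\beta$. It is valid if it removes no feasible selection.*

No-good cuts, locally valid cuts and price-based cuts have $\lambda=0$. Classical Benders cuts also have the form (2), because $x$ enters the pricing subproblem only through the strong duality constraint. Some restriction on the coefficients of $x$ is unavoidable, since the single inequality $S_L(x,y)\le W^*$ closes the gap of every instance.

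**Definition 3.** ***Cut number.*** *The cut number $\kappa$ of an instance is the smallest number of valid cuts that together remove all balanced selections with $W(y)>W^*$.*

By a *BD algorithm* we mean any procedure that obeys two rules:

1. It branches by fixing block variables and adds cuts that are valid globally or in the current subtree.
2. It discards a node only if **(MP)**, with the fixings and cuts of that node, has no integer solution better than a known feasible solution.

Any method may be used to solve these master problems, and we do not count its work.

**Proposition 1.** *(i) A BD algorithm adds at least $\kappa$ cuts before it proves optimality.*

*(ii) Let $Y$ be a set of selections with $W(y)>W^*$. Suppose that for all distinct $y^1,y^2\in Y$ there are $y^3,y^4\in F$ with $y^1+y^2=y^3+y^4$. Then a valid cut removes at most one member of $Y$, and $\kappa\ge|Y|$.*

*Proof. Part 1.* Take a cut that is valid in a subtree. Add to its left-hand side a large multiple of the number of fixings of that subtree that $y$ violates. The result is globally valid and removes the same selections within the subtree. Every selection with $W(y)>W^*$ belongs to a discarded node, so some cut of that node removes it. The global versions of the added cuts thus remove all such selections.

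*Part 2.* Suppose a cut removes both $y^1$ and $y^2$. Since $\lambda\ge0$ and $W(y^3)+W(y^4)\le2W^*<W(y^1)+W(y^2)$,

$$\lambda\big(W(y^3)+W(y^4)\big)+\alpha^T(y^3+y^4)<2\beta .$$

The cut then removes $y^3$ or $y^4$, and it is not valid. ∎

## 4. Lower bounds for all valid cuts

### 4.1. A market with two periods

**Proposition 2.** *For every even $n\ge4$, there is an instance of **(SMILP-NoPAB)** with two periods, four hourly bids and $n$ supply block bids such that $\kappa\ge2^n/n^2$. With fewer than $2^n/n^2$ valid cuts, the relative gap between the master problem and $W^*$ exceeds $1/(2n^2)$.*

*Proof.* Let $k=n/2$. Let $D_1$ be a most frequent sum of a $k$-element subset of $\{1,\dots,n\}$, and let $D_2=k(n+1)-D_1$. The bids are as follows.

- Block bid $b\in\{1,\dots,n\}$ supplies $b$ units in period 1 and $n+1-b$ units in period 2, at price 1.
- Period $t$ has a demand bid of $D_t-\frac12$ units at price $n+1$ and a demand bid of $n^2$ units at price 0.

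*Part 1: feasibility.* Every selection is balanced. For a nonempty selection, $\pi_t=n+1$ if $Q_t\le D_t-1$, and $\pi_t=0$ otherwise. Each block bid has total cost $n+1$ and supplies at least one unit in each period. Hence a selection is feasible if and only if $Q_1<D_1$ or $Q_2<D_2$.

*Part 2: surplus.* We have

$$W(y)=\sum_{t=1}^2\Big[(n+1)\min\{Q_t,D_t-\tfrac12\}-Q_t\Big].$$

Over the integers, term $t$ is largest at $Q_t=D_t$. It is smaller by at least $(n-1)/2$ when $Q_t<D_t$. Since $Q_1+Q_2=(n+1)|y|$, the maximizers of $W$ form the set

$$Y=\Big\{y:\ |y|=k,\ \sum_bb\,y_b=D_1\Big\}.$$

Their surplus is below $n^2(n+1)/2$ and exceeds $W^*$ by at least $(n-1)/2$. The relative gap therefore exceeds $1/(2n^2)$ as long as one of them remains.

*Part 3: exchange.* For distinct $y^1,y^2\in Y$, choose $i\in y^1\setminus y^2$ and $j\in y^2\setminus y^1$, and exchange these two bids. The two new selections have volumes $(D_1,D_2)\pm(j-i,\,i-j)$. Both are feasible by Part 1, so Proposition 1(ii) applies.

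*Part 4: counting.* The sum of a uniformly random $k$-subset has variance $k(n-k)(n+1)/12$. Add an independent uniform variable on $[-\frac12,\frac12]$. The result has variance $(1+n^2(n+1)/4)/12\le n^3/24$, and its density is at most $\rho=|Y|/\Gamma_n$. A density bounded by $\rho$ has variance at least $1/(12\rho^2)$, so $\rho\ge\sqrt{2/n^3}$. Since $\Gamma_n\ge2^n/\sqrt{2n}$ for even $n$, we get $|Y|\ge2^n/n^2$. ∎

Ceyhan et al. (2022) test markets with 150 block bids at a relative gap tolerance of $10^{-6}$. At this size and tolerance, our instance forces every BD algorithm to add more than $10^{40}$ cuts.

### 4.2. The tight bound

To gain another factor of $\sqrt n$, we replace a single subset sum by a residue class of sums, as in the codes of Graham & Sloane (1980). The surplus must then oscillate along the subset sum, although it is concave in each period's volume. We achieve this with quadratic periods whose quadratic terms add up to a multiple of $\sum_by_b^2=|y|$. On selections of equal size, only the marks affect the surplus.

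**Proposition 3.** *For every $n\ge3$, both **(SMILP-NoPAB)** and **(SMILP-NoPRB)** have an instance of size polynomial in $n$, with $n$ block bids, $n+3$ periods and unique MCPs, such that $\kappa\ge\Gamma_n/n$.*

*Proof. Part 1: construction.* Let $k=\lfloor n/2\rfloor$, $a_b=2b-n-1$ for $b=1,\dots,n$, and $A=\sum_ba_b^2$. On selections of size $k$, the integer $a^Ty$ has a fixed parity, so it takes at most $n$ residues modulo $2n$. Choose a most frequent residue $r$ and let

$$Y=\{y:\ |y|=k,\ a^Ty\equiv r\pmod{2n}\}.$$

Then $|Y|\ge\Gamma_n/n$. With $e_t$ denoting a unit vector, define

$$f_t=Ae_t-a_ta,\quad w_t=2\qquad(t=1,\dots,n),$$
$$f_{n+1}=a,\quad f_{n+2}=-a,\quad w_{n+1}=w_{n+2}=A.$$

We have $\sum_{t\le n}f_tf_t^T=A^2I-Aaa^T$ and $\sum_ba_b=0$. Hence

$$\sum_{t=1}^{n+2}w_tf_tf_t^T=2A^2I,\qquad\sum_{t=1}^{n+2}w_tf_t=2A\mathbf 1.\tag{3}$$

Let $R=A+1$ and $\gamma=4A(Rk+A)$. The market has periods $0,\dots,n+2$.

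- Block bid $b$ supplies one unit in period 0 and $R+f_{t,b}\ge1$ units in each period $t\ge1$. Its total cost is $-\gamma$.
- Period 0 is quadratic with centre $k$ and weight $\gamma n+2$.
- Period $t\ge1$ is quadratic with centre $Rk$ and weight $w_t$.
- Only period $n+1$ has marked values, namely the integers congruent to $r$ modulo $2n$.

All volumes are $O(n^4)$, so Lemma 1 yields an instance of polynomial size.

*Part 2: surplus.* If $|y|=k$, then $L_0=0$ and $L_t=f_t^Ty$ for $t\ge1$. Omitting the constants in (1) and using (3),

$$W(y)=(\gamma-2A^2)k+\chi(a^Ty)\ge0 .$$

If $|y|\ne k$, then $W(y)\le-(\gamma n+2)+1+\gamma n<0$. Thus $Y$ is exactly the set of maximizers of $W$.

*Part 3: feasibility.* Let $|y|=k$ and $y_b=1$. By (1) and (3), the revenue of bid $b$ is

$$\sum_{t=1}^{n+2}(R+f_{t,b})(-2w_tf_t^Ty)-(R+a_b)\chi(a^Ty)=-\gamma-(R+a_b)\chi(a^Ty).$$

Its surplus is $-(R+a_b)\chi(a^Ty)$. So a selection of size $k$ is feasible if and only if it lies outside $Y$. With Part 2, this gives $W(y)>W^*$ on $Y$.

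*Part 4: exchange.* Exchange bids $i$ and $j$ between two members of $Y$, as in Proposition 2. This changes $a^Ty$ by $\pm2(i-j)$, which is not a multiple of $2n$. Both new selections are feasible, and Proposition 1(ii) gives $\kappa\ge|Y|$.

*Part 5: the **(SMILP-NoPRB)** case.* Turn each supply block bid into a demand block bid with the same price and absolute quantities. Lower the centre of each period by the total quantity of its block bids. Selection $\mathbf 1-y$ of the new market has the MCPs of selection $y$ of the old market, and the same surplus up to a constant. Each block bid's surplus changes sign, so the PRBs at $\mathbf 1-y$ are the former PABs at $y$. Parts 2–4 carry over. ∎

## 5. Valid inequalities that match the lower bound

Let $z_b=y_b$ for supply block bids and $z_b=1-y_b$ for demand block bids. Every $Q_t$ is nondecreasing in $z$. We identify $z$ with the set $\{b:z_b=1\}$. An *up-set* is a family of sets that is closed under taking supersets.

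### 5.1. Price-based cuts

Let $N(\hat b)$ be the set of block bids that share a period with $\hat b$, including $\hat b$ itself. If $\hat b$ is a supply PAB at $\bar z$, the price-based cut is equivalent on binary vectors to

$$\sum_{b\in N(\hat b):\,\bar z_b=1}(1-z_b)\ge1.\tag{4}$$

For a demand PAB, the roles of 0 and 1 are reversed. These cuts are valid when the MCPs at $\bar z$ are unique (Ceyhan et al., 2022, Propositions 2 and 3).

**Proposition 4.** *For **(SMILP-NoPAB)** with unique MCPs and $n\ge2$, at most $2\Gamma_n$ suitably chosen price-based cuts remove all infeasible balanced selections. There is an instance on which $\Gamma_n$ price-based cuts are needed to prove optimality.*

*Proof. Part 1.* Cut (4) removes every $z\supseteq\bar z$. It therefore suffices to generate one cut at each minimal balanced $z$ with a supply PAB and at each maximal balanced $z$ with a demand PAB. Both families are antichains, so each has at most $\Gamma_n$ members by Sperner's theorem.

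*Part 2.* Take one quadratic period with centre $k=\lfloor n/2\rfloor$, weight 2 and the single marked value 0. Let $n$ block bids each supply one unit at price 0. The MCP is negative exactly when $|y|\ge k$. The selections of size $k$ are thus infeasible, and they are the maximizers of $W$. Cut (4) removes only supersets of $\bar z$, and $|\bar z|\ge k$. Each of the $\Gamma_n$ maximizers needs its own cut. ∎

### 5.2. Aggregated price-based cuts

A factor of order $n$ can be saved by merging many cuts into one inequality. We use the following lemma, which we prove in Appendix A.

**Lemma 2.** *Let $n\ge3$ and let $U\subseteq\{0,1\}^n$ be an up-set. There is a list of at most $8\cdot2^n/n^{3/2}$ linear inequalities such that a binary vector violates one of them if and only if it belongs to $U$. Given $z\in U$ and a membership test for $U$, a listed inequality violated by $z$ can be found in polynomial time.*

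**Proposition 5.** *For **(SMILP-NoPAB)** with unique MCPs and $n\ge3$, there is a polynomial-time routine that returns a valid cut removing any given infeasible balanced selection. On each instance, it returns at most $16\cdot2^n/n^{3/2}$ different cuts.*

*Proof.* Choose a nonincreasing function $\hat\pi_t$ on the real line that equals the derivative of $V_t$ wherever that derivative exists. It gives the MCP at every balanced selection.

Let $U^s$ consist of all $z$, balanced or not, at which some accepted supply block bid has negative surplus under the prices $\hat\pi_t(Q_t)$. Enlarging $z$ keeps this bid accepted and raises no price. Hence $U^s$ is an up-set. Define $U^d$ in the same way for demand block bids. It is an up-set in the variables $\mathbf 1-z$.

Membership in both sets can be tested in polynomial time, and a balanced selection is infeasible exactly when it lies in one of them. We apply Lemma 2 to each set. ∎

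The bound holds in whatever order the solver meets the integer solutions. Propositions 3–5 give our answer on the price-based cuts.

**Corollary 1.** *For single-zone instances of **(SMILP-NoPAB)** with unique MCPs and any number of periods, the worst-case number of cuts is $\Theta(2^n/\sqrt n)$ for price-based cuts. It is $\Theta(2^n/n^{3/2})$ for the best family of valid cuts, whether or not polynomial-time separation is required.*

### 5.3. Network constraints and more sophisticated bid types

We now allow alternative MCPs, linear network constraints, and linked, exclusive and flexible bids. A balanced selection must also satisfy the added constraints.

Consider the linear program in which the block variables are fixed by the constraints $y_b\ge1$ for accepted bids and $y_b\le0$ for rejected bids. The selection is feasible for **(SMILP-NoPAB)** if some optimal dual solution puts zero multipliers on the first group of constraints. It is feasible for **(SMILP-NoPRB)** if this holds for the second group (Ceyhan et al., 2022, Section 3 and Appendix C).

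**Proposition 6.** *In these more general markets, every feasible instance of **(SMILP-NoPAB)** or **(SMILP-NoPRB)** with $n\ge3$ binary variables has $\kappa\le8\cdot2^n/n^{3/2}$.*

*Proof.* We use an observation of Madani & Van Vyve (2015, 2018). Let $\bar y$ be feasible for **(SMILP-NoPAB)**. Its dual solution remains dual feasible when the constraints $y_b\ge1$ are deleted. By weak duality, $W(y)\le W(\bar y)\le W^*$ for all balanced $y\le\bar y$.

Thus the up-set generated by the selections with $W(y)>W^*$ contains no feasible selection, and Lemma 2 supplies the cuts. For **(SMILP-NoPRB)**, we delete the constraints $y_b\le0$ and work with $\mathbf 1-y$. ∎

These cuts depend on $W^*$, so Proposition 6 is only an existence result. The monotonicity behind Proposition 5 fails with links or flow-based constraints. In fact, the price-based cuts themselves can be invalid there, contrary to Sections 5.2 and 6 of Ceyhan et al. (2022). Each of the following examples has one period and unique MCPs at the selections involved.

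*Linked bids.* A parent bid supplies one unit at price 3, its child supplies one unit at price 0, and three units are demanded at price 2. The parent alone is a PAB, and cut (4) then forbids the parent. However, accepting both bids is feasible and is the unique optimum.

*Flow-based constraints.* Three nodes have net exports satisfying $\delta_1-\delta_3\le1$. Node 1 has a supply block bid of three units and an hourly demand of three units, both at price 0. Node 2 demands ten units at price 10. Node 3 has a supply block bid of one unit at price 15.

If only the last block bid is accepted, all MCPs equal 10, and cut (4) forbids that bid. If both block bids are accepted, the MCPs are $(0,10,20)$. This selection is feasible and is the unique optimum.

## 6. Uplift budgets

Ceyhan et al. (2022) propose no-good cuts for **(SMILP-GU)**. We show that they leave even less room for improvement. In both constructions, $\overline{TU}_{prb}$ is large enough to be irrelevant.

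### 6.1. A single zone

**Proposition 7.** *Every feasible single-zone instance of **(SMILP-GU)** has $\kappa\le\Gamma_n$. For every $n\ge4$, there is a two-period instance of polynomial size with unique MCPs and $\kappa\ge\Gamma_{n-2}\ge\Gamma_n/4$.*

*Proof. Part 1: upper bound.* Extend each $V_t$ to a concave function on the real line. Then $W$ is defined for all $z$. It is submodular in $z$, because each $Q_t$ is affine with nonnegative coefficients.

For a maximal chain $K_p=\{b_1,\dots,b_p\}$, $p=0,\dots,n$, consider the greedy bound of Edmonds (1970):

$$G(z)=W(K_0)+\sum_{p=1}^n\big(W(K_p)-W(K_{p-1})\big)z_{b_p}.$$

Submodularity gives $G(z)\le W(z)$ for all $z$, with equality on the chain. The cut $G(z)\le W^*$ is therefore valid and removes every member of the chain whose surplus exceeds $W^*$. The subsets of $B$ can be covered by $\Gamma_n$ chains (de Bruijn et al., 1951).

*Part 2: construction.* Let $k=\lfloor(n-2)/2\rfloor$ and $R=9n$.

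- There are $n-2$ small block bids, each supplying one unit in both periods at price 0.
- Block bid $s$ supplies $R$ units in period 1 at price 4.
- Block bid $d$ demands $R$ units in period 2 at price $-4$.
- Both periods are quadratic with weight 2. Their centres are $k+R$ and $k-R$. The only marked value is 0 in period 1.

If $k+e$ small bids are accepted, then $L_1=e-R(1-y_s)$ and $L_2=e+R(1-y_d)$. Up to a constant,

$$W=-2L_1^2-2L_2^2+\chi(L_1)-4R(y_s+y_d).$$

If a large bid is rejected, then $L_2-L_1\ge R$, and $W\le1-R^2<1-8R$. The maximizers of $W$ are thus the $\Gamma_{n-2}$ selections with $y_s=y_d=1$ and $e=0$. Let $Y$ be their set.

*Part 3: exchange.* With both large bids accepted, (1) gives the following values.

| $e$ | MCPs | Total loss |
|---|---|---|
| $-1$ | $(4,4)$ | $8R$ |
| $0$ | $(-1,0)$ | $9R+k$ |
| $1$ | $(-4,-4)$ | $8R+8(k+1)$ |

Set $\overline{TU}_{pab}=8R+8n<9R$. The members of $Y$ are infeasible, so their surplus exceeds $W^*$. Given two of them, move a small bid that is accepted in only one of them to the other. The new selections have $e=\pm1$ and are feasible. Proposition 1(ii) applies. ∎

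### 6.2. Network-constrained markets

We finally combine **(SMILP-GU)** with the flow-based model **(SMILP-MultiNode)** of Ceyhan et al. (2022). In that model, the net exports $\delta_{i,t}$ of the nodes sum to zero, and each arc imposes a constraint $\sum_i\sigma_{i,t}\delta_{i,t}\le C_t$. The factors $\sigma_{i,t}$ may depend on the period. With one arc, the nodal MCPs have the form $\pi_{i,t}=\nu_t-\mu_t\sigma_{i,t}$, where $\mu_t\ge0$ is the multiplier of the arc.

**Proposition 8.** *For every $n\ge3$, there is a flow-based instance of **(SMILP-GU)** of polynomial size, with $n$ block bids, $n+2$ nodes, one constrained arc, $n+1$ periods and unique MCPs, such that $\kappa\ge2^{n-2}$.*

*Proof. Part 1: construction.* Number the block bids $0,\dots,m$, where $m=n-1$. Let $k=y_1+\dots+y_m$ and $R=2m^3+1$. Associate the following affine forms and weights with periods $1,\dots,m,+,-$:

$$L_t=my_t-k,\quad w_t=2\qquad(t=1,\dots,m),$$
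$$L_\pm=\pm k+R(y_0-1),\quad w_\pm=m.$$

Let $f_{t,b}$ be the coefficient of $y_b$ in $L_t$. As polynomial identities,

$$\sum_tw_tL_t^2=2m^2\sum_{b=1}^my_b^2+2mR^2(y_0-1)^2,\qquad\sum_tL_t=2R(y_0-1).\tag{5}$$

Each block bid is alone at its own node and supplies one unit in every period. There are two further nodes, $o$ and $u$. Node $o$ has ample hourly supply and demand at price 0. The arc constraint is

$$-\delta_{u,t}-\sum_bf_{t,b}\delta_{b,t}\le C_t,\qquad C_t=\sum_b|f_{t,b}|.$$

Scaling it brings all factors into $[-1,1]$. It limits the import of $u$ to $C_t+f_t^Ty$.

Give $u$ the hourly bids of a quadratic period with weight $w_t$, centred so that this import corresponds to $L=L_t$. Mark the odd values in period $+$ only. Raise all bid prices at $u$ by a constant $P$ that makes them positive. Block bid 0 has total cost $2PR$, and every other block bid has total cost $-2m^2$.

*Part 2: surplus.* Energy is free at $o$ and valuable at $u$, so $u$ imports up to its limit. By (5), and up to a constant,

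$$W(y)=\chi(L_+)-2mR^2(1-y_0).$$

The maximizers of $W$ form the set $Y=\{y:y_0=1,\ k\text{ odd}\}$, which has $2^{n-2}$ members.

*Part 3: feasibility.* The MCP is 0 at $o$. At $u$, it is $\mu_t=P-2w_tL_t$, reduced by $\chi(L_+)$ in period $+$. At the node of bid $b$, it is therefore $f_{t,b}\mu_t$.

Let $y_0=1$. Differentiating (5) shows that bid 0 earns $2PR-R\chi(k)$ and that each other accepted bid earns $-4m^2-\chi(k)$. The total loss is thus $2m^2k\le2m^3$ for even $k$, and at least $R$ for odd $k$. With $\overline{TU}_{pab}=2m^3$, a selection with $y_0=1$ is feasible exactly when $k$ is even.

*Part 4: exchange.* The members of $Y$ are infeasible, so their surplus exceeds $W^*$. Take two of them and flip, in both, a coordinate in which they differ. This preserves their sum and makes both feasible. Proposition 1(ii) applies. ∎

No instance needs more than $2^n$ no-good cuts. In this model, their worst case is therefore within a factor of four of the best possible.

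## 7. Conclusions

We determined the worst-case number of cuts, up to constant factors, for three pricing rules. In the setting for which the price-based cuts were proved valid, other cuts of the form (2) can save a factor of order $n$ and no more. The aggregated cuts that achieve this have very large coefficients. They establish tightness, and we do not propose them for computation. Our bounds concern the worst case and do not contradict the good performance reported on instances based on market data.

A subexponential guarantee requires a step outside our assumptions, such as auxiliary variables, other coefficients on the hourly variables, or another kind of branching. The market of Proposition 2 shows how much this can matter. If we branch on the volume, with $Q_1\le D_1-1$ on one side and $Q_1\ge D_1$ on the other, the single local cut $Q_2\le D_2-1$ in the second branch suffices.

One gap remains. For **(SMILP-NoPAB)** with a fixed number of periods, at least two, our lower bound has order $2^n/n^2$ and our upper bound has order $2^n/n^{3/2}$. We leave the exact order for future research.

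## Appendix A. Proof of Lemma 2

*Part 1: covering the cube.* Let $\ell$ be the power of two in $(n/3,2n/3]$. Split the coordinates into a set $I$ of size $\ell-1$ and a set $J$ of size $r=n-\ell+1$. We use two classical facts.

- The Hamming (1950) code consists of $2^{\ell-1}/\ell$ subsets of $I$. Every subset of $I$ differs from one of these codewords in at most one element, and that codeword can be found in polynomial time.
- The subsets of $J$ can be partitioned into $\Gamma_r\le2^r/\sqrt r$ chains. The chain of a given subset can be found in polynomial time (de Bruijn et al., 1951; Greene & Kleitman, 1976).

Extend each chain to a maximal chain by a fixed rule. Since

$$\ell\sqrt r\ge\ell\sqrt{n-\ell}\ge\tfrac n3\sqrt{\tfrac{2n}3}>\tfrac14n^{3/2},$$

there are at most $4\cdot2^n/n^{3/2}$ pairs of a codeword and a chain. We write at most two inequalities for each pair.

*Part 2: the inequalities.* Fix a codeword $C$ and a chain $K_p=\{j_1,\dots,j_p\}$, $p=0,\dots,r$. Let

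$$M=2n,\qquad\Lambda=M^{r+1},\qquad d(z)=\sum_{p=1}^rM^{r+1-p}(1-z_{j_p}).$$

For $X\subseteq I$, let $\eta(X)$ be the least $p$ with $X\cup K_p\in U$, and let $g(X)=2M^{r-\eta(X)}$. If there is no such $p$, set $\eta(X)=\infty$ and $g(X)=0$. Note that $g(X)\le\Lambda/n$.

If $K_p\subseteq z$, then $d(z)<2M^{r-p}$. Otherwise $d(z)\ge M^{r+1-p}=2nM^{r-p}$. Consequently,

$$d(z)<n\,g(X)\ \Longrightarrow\ \eta(X)<\infty\text{ and }K_{\eta(X)}\subseteq z\ \Longrightarrow\ d(z)<g(X).\tag{A.1}$$

Write $C+i$ and $C-i$ for adding and deleting an element. The first inequality is

$$d(z)+\Lambda\sum_{i\in C}(1-z_i)\ \ge\sum_{i\in I\setminus C}g(C+i)\,z_i.\tag{A.2}$$

The second, used only if $\eta(C)<\infty$, is

$$d(z)+\Lambda\sum_{j\in K_{\eta(C)}}(1-z_j)+\sum_{i\in C}\big(\Lambda-g(C-i)\big)(1-z_i)\ \ge\ \Lambda.\tag{A.3}$$

*Part 3: every violating vector lies in $U$.*

*Case 1.* Suppose $z$ violates (A.2). The right-hand side is at most $\Lambda$, so $C\subseteq z$. Choose $i\in z\cap(I\setminus C)$ with the largest $g(C+i)$. Then $d(z)<n\,g(C+i)$. By (A.1), $z$ contains $(C+i)\cup K_{\eta(C+i)}$, which belongs to $U$.

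*Case 2.* Suppose $z$ violates (A.3). Then $K_{\eta(C)}\subseteq z$. Since $g\le\Lambda/2$, the set $z$ misses at most one element of $C$. If it misses none, it contains $C\cup K_{\eta(C)}\in U$. If it misses $i$, then $d(z)<g(C-i)$, and by (A.1) it contains $(C-i)\cup K_{\eta(C-i)}\in U$.

In both cases $z\in U$, because $U$ is an up-set.

*Part 4: every member of $U$ violates an inequality.* Let $z\in U$. Take the codeword $C$ nearest to $X=z\cap I$ and the chain of $z\cap J$, so that $z=X\cup K_p$. Then $\eta(X)\le p$, and $d(z)<g(X)$ by (A.1).

If $X=C+i$, then $z$ violates (A.2). If $X=C$ or $X=C-i$, then $\eta(C)\le\eta(X)\le p$. The left-hand side of (A.3) equals $d(z)$ or $d(z)+\Lambda-g(X)$, respectively, and both are less than $\Lambda$.

Computing the two inequalities takes $O(n^2)$ membership tests, and their coefficients have $O(n\log n)$ bits. ∎
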